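# Offline Learning in Markov Games without Unilateral Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-agent offline reinforcement learning, the data need to cover only one policy. In Markov games, existing general guarantees require the data to cover, or otherwise rule out, every unilateral deviation. We show that this requirement can be avoided for correlated and coarse correlated equilibria. Every general-sum Markov game has an approximate equilibrium whose coverage alone suffices for learning. The sample complexity is linear in its concentrability coefficient and polylogarithmic in the sizes of the model, policy and deviation classes. Given a public random seed, we also obtain a version under Bellman completeness, and a polynomial-time tabular algorithm whose sample complexity is polylogarithmic in the number of actions $A$. No such theorem holds for Nash equilibria. Whichever distribution one asks the data to cover, $\Omega(A)$ samples are necessary with a constant number of players, even when the game is known to be one of two candidates. Unilateral coverage matches this bound up to logarithms.

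## 1 Introduction

Offline reinforcement learning (RL) learns from a fixed dataset, so its central question is what the dataset must contain. With one agent, it suffices to cover an optimal policy (Jin et al., 2021; Xie et al., 2021; Uehara and Sun, 2022). Every environment, however large, has a data distribution that meets this condition with coefficient 1.

Games appear to be different. Cui and Du (2022a) and Zhong et al. (2022) showed that covering a Nash equilibrium is insufficient, and proposed also covering all of its unilateral deviations. This is expensive: in a one-state game with $A$ actions per player, *every* data distribution has unilateral density ratio at least $A$.

Zhang, Bai and Jiang (2023) asked whether less demanding conditions suffice. Their algorithm BCEL handles Nash equilibria (NE), correlated equilibria (CE) and coarse correlated equilibria (CCE) together, and tolerates poor coverage of clearly unprofitable deviations. However, its guarantee still requires a good upper confidence bound on each deviation, which single-agent pessimism never needs. This leaves a basic question:

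> *Is there a counterpart of single-policy coverage for Markov games?*

We prove that there is one for CE, CCE and zero-sum NE, and that there is none for general-sum NE.

**Covering one equilibrium suffices.** To each game we attach an approximate equilibrium $\sigma$ that depends on neither the function class nor the data. If the data cover $\sigma$ with coefficient $C$, then $C\cdot\mathrm{polylog}$ samples suffice at fixed accuracy and discount (Section 4). The remaining data may be arbitrary. The construction follows the entropy-regularized equilibrium as the regularization is removed. Two games that agree along both of their paths must have nearly the same path, however much they differ elsewhere.

**Model-free variants.** With a public seed, the path can be replaced by a short list generated by self-play (Section 5). This gives a guarantee under the realizability and completeness assumptions of Zhang et al. (2023). It also gives an efficient tabular algorithm whose output is a Markov CCE against unrestricted deviations.

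**Nash equilibria are different.** For NE we prove a lower bound against every rule for choosing the distribution to be covered, including rules that see all payoffs and use a seed (Section 6). The equilibrium notions therefore have exponentially different data requirements.

### 1.1 Related Work

**Offline Markov games.** Unilateral coverage underlies the tabular results of Cui and Du (2022a,b) and Yan et al. (2022), and recent extensions to corrupted feedback and private information (Nika et al., 2026; Liu et al., 2026). Cui and Du (2022a) prove that removing one deviation from this condition can make learning impossible. They also note that incomparable minimal conditions may exist. Our condition is incomparable with theirs, and depends on the payoffs rather than only on the location of an equilibrium. Zhan et al. (2024) take another route, restricting the interactions between agents.

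**Regularized games.** Zhang, Chen and Jiang (2026) prove that a KL-regularized zero-sum equilibrium is stable when the estimation error is small on all unilateral deviations. This is the closest result to our Proposition 2, which uses only the errors on two equilibrium distributions. Chen and Zhang (2026) require coverage of all deviations from a reference policy, with a bound exponential in the inverse temperature. Our path is the logit path of McKelvey and Palfrey (1995), applied to the mediator game of Hart and Schmeidler (1989).

**Teaching and complexity.** Requiring success on any data that contain a target resembles non-clashing teaching (Kirkpatrick et al., 2019). Section 5 draws on multiplicative weights (Freund and Schapire, 1999), its use with an NP oracle (Fortnow et al., 2008), and replicability through shared randomness (Impagliazzo et al., 2022). Section 6 adapts the path embeddings of Hirsch et al. (1989) and Lin and Sternfeld (1985), the imitation games used by Babichenko (2016), and the permutation-inversion adversary of Ambainis (2002).

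## 2 Preliminaries

**Notation.** We write $\|f\|_{2,d}^2=\mathbb E_d[f^2]$ and $x_+=\max(x,0)$. Functions on finite sets are extended to distributions by taking expectations.

**Markov games.** There are $m$ players, a state space $\mathcal S$ of size $S$, joint actions $\mathcal A=\prod_i\mathcal A_i$ with $|\mathcal A_i|\le A$, an initial state $s_0$ and a discount $\gamma\in[0,1)$. A game $M$ specifies a finitely supported law $M(\mathbf r,s'\mid s,\mathbf a)$ of the rewards $\mathbf r\in[0,R_{\max}]^m$ and the next state. Let $V_{\max}=R_{\max}/(1-\gamma)$. For a stationary joint policy $\pi$, let $V_i^\pi$ be player $i$'s return from $s_0$, and let $d^\pi$ be the normalized discounted state-action occupancy.

**Offline data.** The learner receives $n$ independent tuples $(s,\mathbf a,\mathbf r,s')$, where $(s,\mathbf a)\sim d_D$ and $(\mathbf r,s')$ is drawn from the true game $M^\star$. Our algorithms do not know $d_D$. Throughout, $\varepsilon\in(0,V_{\max}]$ and $\delta\in(0,1)$.

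## 3 Equilibria and Coverage Targets

A *deviation* $\phi$ consists of a player $i=i(\phi)$ and a map $\mathcal S\times\mathcal A_i\to\Delta(\mathcal A_i)$. The policy $\phi\diamond\pi$ draws $\mathbf a\sim\pi(\cdot\mid s)$ and replaces $a_i$ by a draw from $\phi(s,a_i)$.

Fix a finite class $\Pi$ of stationary joint policies and a finite class $\Phi$ of deviations. Maps that ignore $a_i$ give CCE, and strategy modifications give CE. Let $\Pi^{\rm ext}=\Pi\cup\{\phi\diamond\pi:\phi\in\Phi,\pi\in\Pi\}$.

A *mixture* $p$ draws one stationary policy at the start of play. Its occupancy is $d^p=\mathbb E_{\pi\sim p}d^\pi$. Define
$$U_M(\pi,\phi)=\frac{V_{i(\phi)}^{\phi\diamond\pi}-V_{i(\phi)}^{\pi}}{V_{\max}}\in[-1,1],$$
with values taken in $M$, and
$$\mathrm{Gap}(p)=V_{\max}\max_{\phi\in\Phi}U_{M^\star}(p,\phi),\qquad \mathrm{Gap}^\star=\min_{p\in\Delta(\Pi)}\mathrm{Gap}(p).$$

For a single policy, this is the in-class gap of Zhang et al. (2023). We have $\mathrm{Gap}^\star\le0$ whenever $\Pi$ contains an equilibrium. By Nash's theorem, the same holds for CCE whenever $\Pi=\prod_i\Pi_i$ and the deviations are the policies in the $\Pi_i$. If such a game is two-player zero-sum, the marginals of $p$ have in-class duality gap at most $2\,\mathrm{Gap}(p)$. Our results therefore include zero-sum NE.

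**Definition 1 (Coverage target).** A *target rule* assigns to each game $M$ one distribution $d_M\in\Delta(\mathcal S\times\mathcal A)$. It may depend on $\Pi,\Phi,\varepsilon,\delta$, but not on the learner's function class or data. A *seeded* rule may also depend on a random seed known to the learner. The data cover the target with coefficient $C$ if $d_{M^\star}\le C\,d_D$.

Single-policy coverage in an MDP is the rule $d_M=d^{\pi^\star}$. The learner is not told which part of the data comes from the target. For $C\ge2$, the data may cover the targets of several different games equally well.

## 4 Information-Theoretic Results for General-sum Markov Games

In this section the learner has a finite class $\mathcal M$ containing $M^\star$.

### 4.1 Algorithm

Fix priors $p_0\in\Delta(\Pi)$ and $q_0\in\Delta(\Phi)$, and a number $L\ge1$ with $p_0(\pi)q_0(\phi)\ge e^{-L}$ for all $\pi,\phi$. Uniform priors allow $L=\max\{1,\ln(|\Pi||\Phi|)\}$.

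For a matrix $U$ and $\beta\ge0$, let $z_\beta(U)=(p,q)$ be the saddle point of
$$\min_{p\in\Delta(\Pi)}\max_{q\in\Delta(\Phi)}\ \beta U(p,q)+\mathrm{KL}(p\|p_0)-\mathrm{KL}(q\|q_0).$$
It is unique by strict convexity and concavity, and it satisfies
$$p(\pi)\propto p_0(\pi)e^{-\beta U(\pi,q)},\qquad q(\phi)\propto q_0(\phi)e^{\beta U(p,\phi)}.\tag{1}$$
Set
$$B=(L+1)V_{\max}/\varepsilon,\qquad K=\lceil4B^2\rceil,\qquad \beta_k=kB/K.$$
The *path* of $M$ is the sequence $(p_k^M,q_k^M)=z_{\beta_k}(U_M)$ for $k=0,\dots,K$. Our algorithm selects the model whose own path is best determined by the data.

**Algorithm 1 (Path-Consistent Equilibrium Learning).**

1. Let $\ell(M)=\sum_{\rm data}\ln M(\mathbf r,s'\mid s,\mathbf a)$ and $\iota=\ln(2|\mathcal M|/\delta)$. Form
$$\widehat{\mathcal M}=\{M\in\mathcal M:\ell(M)\ge\max_{M'\in\mathcal M}\ell(M')-\iota\}.$$
2. For each $M\in\widehat{\mathcal M}$, compute
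$$w(M)=\max_{1\le k\le K}\ \max_{M'\in\widehat{\mathcal M}}\|U_M-U_{M'}\|_{2,\,p_k^M\times q_k^M}.$$
3. Choose $\widehat M\in\arg\min_{M\in\widehat{\mathcal M}}w(M)$ and output $\hat p=p_K^{\widehat M}$.

### 4.2 Theoretical guarantees

For $z=(p,q)$ and $z'=(p',q')$, define a metric $h$ by
$$h(z,z')^2=\|\sqrt p-\sqrt{p'}\|_2^2+\|\sqrt q-\sqrt{q'}\|_2^2 .$$

**Proposition 2 (Stability).** Let $U,U'$ have entries in $[-1,1]$.

(a) $h(z_\beta(U),z_{\beta'}(U))\le|\beta-\beta'|$.

(b) Let $(p,q)=z_\beta(U)$ and $(p',q')=z_\beta(U')$ be at distance $h$. Then
$$h\le\frac\beta2\,(e+h^2),\qquad\text{where } e=\|U-U'\|_{2,p\times q}+\|U-U'\|_{2,p'\times q'}.$$

When $e$ is small, part (b) leaves two possibilities: the equilibria nearly coincide, or they are more than $1/\beta$ apart. The second possibility is why covering only the endpoint of the path fails. But all paths start at $(p_0,q_0)$ and move slowly by part (a), so two paths cannot pass from the first regime to the second.

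Let $\xi_k$ be the mixture that draws $(\pi,\phi)\sim p_k^{M^\star}\times q_k^{M^\star}$ and plays $\pi$ or $\phi\diamond\pi$ with equal probability. With $\zeta=(1-\gamma)^2/(128B^4)$, define
$$C_{\rm path}=\inf\Big\{C\ge1:\ \sum_{s,\mathbf a}\big(d^{\xi_k}-C\,d_D\big)_+(s,\mathbf a)\le\zeta\ \text{ for } k=1,\dots,K\Big\}.$$

**Theorem 3.** Suppose that
$$n\ \ge\ \frac{384\,C_{\rm path}\,(L+1)^4\,V_{\max}^4}{(1-\gamma)^2\,\varepsilon^4}\,\ln\frac{2|\mathcal M|}{\delta}.$$
Then, with probability at least $1-\delta$, Algorithm 1 satisfies $\mathrm{Gap}(\hat p)\le\mathrm{Gap}^\star+\varepsilon$.

The path is short enough to be folded into one approximate equilibrium. Put $\lambda=\varepsilon/(2V_{\max})$ and
$$\sigma=(1-\lambda)\,p_K^{M^\star}+\frac\lambda K\sum_{k=1}^K\xi_k .$$

**Corollary 4 (Single-policy coverage).** In every game, $\mathrm{Gap}(\sigma)\le\mathrm{Gap}^\star+2\varepsilon$. For every class $\mathcal M\ni M^\star$ and every $d_D$ with $d^\sigma\le C\,d_D$, the conclusion of Theorem 3 holds with
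$$n=O\!\left(\frac{C\,L^6\,V_{\max}^7}{(1-\gamma)^2\varepsilon^7}\,\ln\frac{2|\mathcal M|}\delta\right).$$

Mixing an equilibrium with uniformly random deviations would also produce a sufficient target, at a cost proportional to $|\Phi|$. The corollary reduces this cost to a polylogarithm.

### 4.3 Comparison with unilateral coverage

By (1), the deviations whose gain $U_{M^\star}(p_k,\phi)$ is at least $t$ below the best have total $q_k$-mass at most $e^{L-\beta_kt}$. As $k$ grows, only approximate best responses need coverage.

The priors can reduce the requirement further. Include the identity deviation in $\Phi$ with prior mass $1-\zeta$, which increases $L$ by only a logarithmic term. At every $k$, the other deviations with no positive gain then have total mass at most $\zeta$. Their contribution to $d^{\xi_k}$ can be entirely absent from the data.

**Example.** Take one state, $\gamma=0$, and two players, each with actions $c$, $d$ and $A-2$ extra actions. Action $c$ earns $2/3$ against $c$ and 0 otherwise. Action $d$ earns 1 against $c$ and $1/3$ otherwise. Extra actions earn 0. Let $\mathcal M$ contain the variants in which each player has at most one extra action changed so that it always earns 1. Use the corresponding reward classes for BCEL, with pure profiles and pure deviations.

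If $n<A-2$, each player has an unobserved extra action. Every optimistic best-response value then equals 1, while pessimistic values are exact. BCEL therefore maximizes the smaller payoff and returns $(c,c)$, whose gap is $1/3$. This happens on *every* dataset of that size. Algorithm 1 needs only $\mathrm{poly}(\log A,1/\varepsilon)$ samples from any distribution that covers $\sigma$ with constant coefficient.

Other datasets satisfy unilateral coverage and miss the path. When $\mathrm{Gap}^\star\le0$, one can have both guarantees: return BCEL's policy if its estimated gap is at most $\varepsilon$, and return $\hat p$ otherwise.

## 5 Model-free Variants

We now remove the model class. In exchange, the targets are seeded, so the data must cover the target for the seed that the learner uses.

**Perturbed self-play.** Consider a finite $m$-player game with at most $A$ actions per player and payoffs $u_i\in[0,1]$. For an accuracy $\eta\in(0,1]$ and confidence parameter $\delta$, set
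$$T=\lceil8\ln(2mA/\delta)/\eta^2\rceil,\qquad \kappa=\delta/(2mT^2).$$
The seed consists of independent standard Gumbel variables $g_{t,i}(x)$. For $t=1,\dots,T$, player $i$ plays
$$x_i^t=\arg\max_x\Big\{g_{t,i}(x)+\eta\sum_{\tau<t}u_i(x,x_{-i}^\tau)\Big\}.\tag{2}$$
The *list* of this run consists of the profiles $(x_i^t,x_{-i}^\tau)$ with $i\le m$ and $\tau\le t\le T$. It has at most $mT^2$ members.

**Lemma 5.** With probability at least $1-\delta$ over the seed, both of the following hold.

(a) The uniform distribution on $x^1,\dots,x^T$ is an $\eta$-CCE.

(b) Let $\hat u_i\le u_i$ be any functions with $\hat u_i\ge u_i-\kappa$ on the list. Running (2) with $\hat u$ and the same seed produces the same sequence.

**Bellman-complete classes.** Suppose each player has a finite class $\mathcal F_i$ of functions $\mathcal S\times\mathcal A\to[0,V_{\max}]$. For every $\pi\in\Pi^{\rm ext}$, assume that $\mathcal F_i$ contains the Q-function $Q_i^\pi$ and is closed under the Bellman operator $\mathcal T_i^\pi$. Take rewards to be deterministic, let $\mathcal F=\bigcup_i\mathcal F_i$, and put
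$$\mathscr C(\pi)=\max_i\max_{f\in\mathcal F_i}\frac{\|f-\mathcal T_i^\pi f\|^2_{2,d^\pi}}{\|f-\mathcal T_i^\pi f\|^2_{2,d_D}}\le\Big\|\frac{d^\pi}{d_D}\Big\|_\infty .$$
Zhang et al. (2023, Proposition 2 and Lemma 12) construct intervals such that, with probability at least $1-\delta$, for all $i$ and all $\pi\in\Pi^{\rm ext}$,
$$\underline V_i^\pi\le V_i^\pi\le\overline V_i^\pi,\qquad \overline V_i^\pi-\underline V_i^\pi=O\Big(\frac{V_{\max}}{1-\gamma}\sqrt{\mathscr C(\pi)\,\iota_{\mathcal F}/n}\Big),\tag{3}$$
where $\iota_{\mathcal F}=\ln(2m|\mathcal F||\Pi^{\rm ext}|/\delta)$.

Apply self-play, with $\eta=\varepsilon/(4V_{\max})$, to two auxiliary players. A mediator chooses $\pi\in\Pi$ and earns $(1-U_{M^\star})/2$. A deviator chooses $\phi\in\Phi$ and earns $(1+U_{M^\star})/2$. If the run with exact payoffs is $(\pi_t,\phi_t)_{t\le T}$, define
$$\Lambda=\{\pi_t,\ \phi_\tau\diamond\pi_t:\ t,\tau\le T\}.$$
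The learner runs the same dynamics with the payoff lower bounds supplied by (3). It outputs the uniform mixture $\hat p$ of the mediator's choices.

**Theorem 6.** The set $\Lambda$ depends only on the game and the seed, and $|\Lambda|\le2T^2$ with $T=O(V_{\max}^2\varepsilon^{-2}\ln(2|\Pi||\Phi|/\delta))$. With probability at least $1-\delta$ over the seed, the following holds for every $d_D$. A sample of size
$$n=O\Big(\max_{\pi\in\Lambda}\mathscr C(\pi)\cdot\frac{T^4\,\iota_{\mathcal F}}{(1-\gamma)^2\delta^2}\Big)$$
gives $\mathrm{Gap}(\hat p)\le\mathrm{Gap}^\star+\varepsilon$ with probability at least $1-\delta$.

In particular, the average occupancy of $\Lambda$ is a sufficient target. Covering it with coefficient $C$ gives $\mathscr C(\pi)\le2T^2C$ on $\Lambda$.

**Tabular games.** We can also run self-play separately at each state, moving backward in time with pessimistic values. Appendix B gives the algorithm.

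**Theorem 7.** There are a seeded target rule and a polynomial-time algorithm with the following property. In every game, with probability at least $1-\delta$ over the seed, for every $d_D$ covering the target with coefficient $C$,
$$n=C\cdot\mathrm{poly}\big(S,\ m,\ \log A,\ (1-\gamma)^{-1},\ V_{\max}/\varepsilon,\ 1/\delta\big)$$
samples suffice to output, with probability at least $1-\delta$, a nonstationary Markov $\varepsilon$-CCE. The guarantee holds against all history-dependent deviations. The running time is polynomial in $n$, $A$ and the displayed parameters.

No function class is used. When $A$ is large, almost all actions never appear in the data.

## 6 No Target Suffices for Nash Equilibria

In a one-state game with $\gamma=0$, an $\varepsilon$-NE is a product of mixed strategies from which no player gains more than $\varepsilon$ by deviating.

**Theorem 8.** There are absolute constants $c,\varepsilon_0>0$ and $m_0$ such that the following holds for every $N\ge2$. Consider any of these tasks, with rewards in $[0,1]$:

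(a) finding an $\varepsilon_0$-NE of a one-state game with $m_0$ players and $A=4N+1$ actions;

(b) finding an $\varepsilon_0$-NE of a one-state game with two players and $A\le N^{1/c}$ actions;

(c) finding an $\varepsilon_0$-CCE of a two-player game with $N+2$ states and $\gamma=1/2$, where $\Pi$ and $\Phi$ comprise the deterministic stationary policies and $L=O(N\log N)$.

For every target rule, seeded or not, there are two games $M,M'$ with the following property. Let $d_D=(d_M+d_{M'})/2$, so that both targets are covered with $C=2$. Every learner with $n\le cN$ samples fails with probability at least $1/3$ in one of the two games. This holds even if it knows $\{M,M'\}$, $d_D$ and the seed. The probability includes the draw of the seed.

For the games in (a) and (b), Corollary 4 learns a CCE from $\mathrm{polylog}(A)$ samples when $|\mathcal M|=2$ and $C=2$. The separation is therefore exponential. Part (c) shows that polynomial dependence on $L$ in Corollary 4 is unavoidable.

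Part (a) is tight up to logarithms. For constant $m$ and $\varepsilon$, the profiles that are uniform on multisets of size $O(\log A)$ include an approximate NE (Lipton et al., 2003). Take as target the average of its $mA$ pure deviations. The unilateral coefficient is then at most $mAC$, and BCEL needs $\widetilde O(CA)$ samples.

## 7 Discussion and Conclusion

**Learning without a certificate.** Unilateral coverage, and the refinement of Zhang et al. (2023), let the learner prove that its output is an equilibrium. Our learners succeed without such a proof, as single-agent pessimism does. For CE and CCE this can save exponentially many samples. For NE with a large constant number of players, it saves only logarithmic factors in $A$ in the worst case.

**Limitations and open problems.** We assume exact realizability and have not optimized the polynomial exponents. Theorems 3 and 6 return mixtures and control in-class gaps. Theorem 7 follows the suggestion of Zhang et al. (2023) to run no-regret dynamics at each state, but under our coverage condition, so it does not settle their computational question under unilateral coverage. It remains open whether some target achieves the rate $\varepsilon^{-2}$.

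## Appendix A: Proofs for Section 4

**Proof of Proposition 2.** Let $(p,q)=z_\beta(U)$ and $(p',q')=z_{\beta'}(U')$, and set $E=\beta U-\beta'U'$. Substituting (1), in which the normalizing constants cancel, gives
$$\sum_\pi(p-p')\ln\frac p{p'}+\sum_\phi(q-q')\ln\frac q{q'}=E(p',q)-E(p,q').$$
The left side is at least $4h^2$, because $(x-y)\ln(x/y)\ge4(\sqrt x-\sqrt y)^2$.

Write $a=\sqrt p$, $a'=\sqrt{p'}$, $b=\sqrt q$ and $b'=\sqrt{q'}$. Products of these are functions on $\Pi\times\Phi$. We have
$$p'q-pq'=(a'b-ab')(a'b+ab')$$
and
$$\|a'b-ab'\|_2\le\|a-a'\|_2+\|b-b'\|_2\le\sqrt2\,h.$$
By Cauchy–Schwarz,
$$4h^2\le\sqrt2\,h\,\|E\cdot(a'b+ab')\|_2.\tag{4}$$

If $U=U'$, the last norm is at most $2|\beta-\beta'|$. This proves (a).

If $\beta=\beta'$, use the identity
$$a'b+ab'=ab+a'b'-(a-a')(b-b').$$
Since $|U-U'|\le2$, the last norm in (4) is at most
$$\beta\big(e+2\|a-a'\|_2\|b-b'\|_2\big)\le\beta(e+h^2).$$
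This proves (b). ∎

**Proof of Theorem 3.** Write $U=U_{M^\star}$, and let $(p_k,q_k)$ be the true path.

*Step 1: the version space.* Let
$$\mathsf H^2(M)=\mathbb E_{d_D}\big\|\sqrt{M(\cdot\mid s,\mathbf a)}-\sqrt{M^\star(\cdot\mid s,\mathbf a)}\big\|_2^2,\qquad Z_M=\ell(M)-\ell(M^\star).$$
Then $\mathbb E e^{Z_M}\le1$ and $\mathbb E e^{Z_M/2}=(1-\mathsf H^2(M)/2)^n\le e^{-n\mathsf H^2(M)/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta$, every $M\in\mathcal M$ satisfies
$$Z_M\le\iota\qquad\text{and}\qquad Z_M+n\mathsf H^2(M)\le2\iota.$$
On this event $M^\star\in\widehat{\mathcal M}$. Every $M\in\widehat{\mathcal M}$ has $Z_M\ge-\iota$, and hence $\mathsf H^2(M)\le3\iota/n$.

*Step 2: the true model has small width.* Fix $M\in\widehat{\mathcal M}$. Let $\tau(s,\mathbf a)\le1$ be the total variation distance between $M(\cdot\mid s,\mathbf a)$ and $M^\star(\cdot\mid s,\mathbf a)$. Then $\mathbb E_{d_D}\tau^2\le\mathsf H^2(M)$.

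The Q-function of $\pi$ in $M$ has Bellman residual at most $V_{\max}\tau$ in $M^\star$. Telescoping shows that the values of $\pi$ in the two games differ by at most $V_{\max}\mathbb E_{d^\pi}\tau/(1-\gamma)$. Apply this to $\pi$ and $\phi\diamond\pi$, and use Jensen's inequality:
$$\|U-U_M\|^2_{2,p_k\times q_k}\le\frac{4\,\mathbb E_{d^{\xi_k}}\tau^2}{(1-\gamma)^2}\le\frac{4\,(3C_{\rm path}\iota/n+\zeta)}{(1-\gamma)^2}\le\frac{8\zeta}{(1-\gamma)^2}=\frac1{16B^4}.$$
Thus $w(\widehat M)\le w(M^\star)\le1/(4B^2)$.

*Step 3: the two paths stay together.* Let $h_k$ and $e_k$ be the quantities in Proposition 2(b) for $U$ and $U_{\widehat M}$ at $\beta_k$. Both models lie in $\widehat{\mathcal M}$, so for $k\ge1$,
$$e_k\le w(M^\star)+w(\widehat M)\le\frac1{2B^2}.$$
We show by induction that $h_k\le1/(2B)$, starting from $h_0=0$. If the bound holds at $k-1$, Proposition 2(a) gives
$$h_k\le h_{k-1}+2B/K\le1/B.$$
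Proposition 2(b) then gives $h_k\le Be_k/2+h_k/2$. Hence $h_k\le Be_k\le1/(2B)$.

In particular, $\|\hat p-p_K\|_1\le2h_K\le1/B$.

*Step 4: the endpoint is an approximate equilibrium.* Compare each side of the saddle point with a point mass. Since KL divergences are nonnegative, for all $\pi,\phi$,
$$U(p_K,\phi)-U(\pi,q_K)\le\frac1B\ln\frac1{p_0(\pi)q_0(\phi)}\le\frac LB.$$
Also $\min_\pi U(\pi,q_K)\le\mathrm{Gap}^\star/V_{\max}$. Therefore $\mathrm{Gap}(p_K)\le\mathrm{Gap}^\star+LV_{\max}/B$. Together with Step 3,
$$\mathrm{Gap}(\hat p)\le\mathrm{Gap}^\star+(L+1)V_{\max}/B=\mathrm{Gap}^\star+\varepsilon.\qquad∎$$

**Proof of Corollary 4.** The gain from a deviation lies in $[-V_{\max},V_{\max}]$ for every stationary policy. By Step 4,
$$\mathrm{Gap}(\sigma)\le\mathrm{Gap}(p_K)+2\lambda V_{\max}\le\mathrm{Gap}^\star+2\varepsilon.$$
Since $d^{\xi_k}\le(K/\lambda)d^\sigma$, we have $C_{\rm path}\le CK/\lambda$. Now apply Theorem 3. ∎

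## Appendix B: Proofs for Section 5

**Proof of Lemma 5.** By the Gumbel-max identity, given the past, the actions $x_i^t$ are independent with laws
$$\mu_{t,i}(x)\propto\exp\Big(\eta\sum_{\tau<t}u_i(x,x_{-i}^\tau)\Big).$$
The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) states that
$$\max_x\sum_tu_i(x,x_{-i}^t)-\sum_tu_i(\mu_{t,i},x_{-i}^t)\le\frac{\ln A}\eta+\frac{\eta T}8.$$
The right side is at most $\eta T/4$.

The terms $u_i(\mu_{t,i},x_{-i}^t)-u_i(x^t)$ are martingale differences bounded by 1. By Azuma's inequality, with probability at least $1-\delta/2$, their sum is at most $\sqrt{2T\ln(2m/\delta)}\le\eta T/2$ for every $i$. This proves (a).

Let $\alpha=\delta/(2mT)$. Given the past, the winner in (2) beats every other action by more than $\alpha$ with probability
$$\sum_x\frac{\mu_{t,i}(x)}{\mu_{t,i}(x)+e^\alpha(1-\mu_{t,i}(x))}\ge e^{-\alpha}\ge1-\alpha.$$
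So all $mT$ margins exceed $\alpha$ with probability at least $1-\delta/2$.

On this event, suppose the two runs agree before round $t$. Replacing $u$ by $\hat u$ lowers the winner's score by at most $\eta T\kappa\le\alpha$, because that score involves only listed profiles. It raises no other score. The winner is unchanged, and (b) follows by induction. ∎

**Proof of Theorem 6.** Work on the events of Lemma 5 and (3). For $i=i(\phi)$,
$$\underline V_i^{\phi\diamond\pi}-\overline V_i^\pi\ \le\ V_{\max}U_{M^\star}(\pi,\phi)\ \le\ \overline V_i^{\phi\diamond\pi}-\underline V_i^\pi .$$
These inequalities give valid lower bounds on both auxiliary payoffs. Each listed profile involves two policies in $\Lambda$. By (3), the stated sample size makes its error at most $\kappa=\delta/(4T^2)$. The learner therefore reproduces the exact run.

Let $\bar q$ be the uniform mixture of the $\phi_t$. Adding the two CCE inequalities gives
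$$\max_\phi U_{M^\star}(\hat p,\phi)\le\min_\pi U_{M^\star}(\pi,\bar q)+4\eta\le(\mathrm{Gap}^\star+\varepsilon)/V_{\max}.\qquad∎$$

**Proof of Theorem 7.** Set $H=\lceil\ln(2V_{\max}/\varepsilon)/(1-\gamma)\rceil$. Use self-play with $\eta=(1-\gamma)\varepsilon/(2V_{\max})$ and confidence parameter $\delta/(SH)$, which determine $T$ and $\kappa$. Each pair $(h,s)$ has its own independent seed.

*The target.* Put $W_{H,i}=0$. For $h=H-1,\dots,0$ and each $s$, run self-play on
$$u_i(\mathbf a)=\mathbb E[r_i+\gamma W_{h+1,i}(s')\mid s,\mathbf a]/V_{\max}.$$
Let $\pi_h(\cdot\mid s)$ be uniform on the $T$ played profiles, and set $W_{h,i}(s)=V_{\max}u_i(\pi_h(\cdot\mid s))$. From time $H$ on, play a fixed joint action.

Let $\Lambda'$ contain the pairs $(s,\mathbf a)$ such that $\mathbf a$ is listed in some run at $s$. Then $|\Lambda'|\le mSHT^2$. The target is uniform on $\Lambda'$.

Each stage game depends only on seeds of later times. So the conclusions of Lemma 5 hold in all runs with probability at least $1-\delta$. Fix such a seed. By backward induction, a best response gains at most $\sum_h\gamma^h\eta V_{\max}\le\varepsilon/2$ during the first $H$ steps. It gains at most $\gamma^HV_{\max}\le\varepsilon/2$ afterward. Hence $\pi$ is an $\varepsilon$-CCE.

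*The learner.* Let $n(s,\mathbf a)$ be the sample count, and put
$$\iota'=\ln(4mHS|\mathcal A|/\delta),\qquad b(s,\mathbf a)=V_{\max}\sqrt{\iota'/n(s,\mathbf a)}.$$
Starting from $\widehat W_{H,i}=0$, the learner performs the same recursion with
$$\hat u_i(\mathbf a)=\big(\widehat{\mathbb E}[r_i+\gamma\widehat W_{h+1,i}(s')\mid s,\mathbf a]-b(s,\mathbf a)\big)_+/V_{\max},$$
where $\widehat{\mathbb E}$ is the sample mean. It sets $\hat u_i=0$ on unobserved pairs. Each run evaluates at most $mAT$ payoffs, so the running time is polynomial.

*Analysis.* Take $n\ge8C|\Lambda'|\iota'/((1-\gamma)\kappa)^2$. The functions $W$ do not depend on the sample. By the Hoeffding and Chernoff bounds, with probability at least $1-\delta$:

- every sample mean of $r_i+\gamma W_{h+1,i}(s')$ is within $b$ of its expectation;
- $n(s,\mathbf a)\ge n/(2C|\Lambda'|)$ on $\Lambda'$, so $2b\le(1-\gamma)\kappa V_{\max}$ there.

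Suppose $0\le W_{h+1}-\widehat W_{h+1}\le\kappa V_{\max}$, which holds at time $H$. Then $\hat u\le u$ everywhere, and on listed profiles
$$u-\hat u\le2b/V_{\max}+\gamma\kappa\le\kappa.$$
By Lemma 5, the learner reproduces every run at time $h$. Played profiles are listed, so $0\le W_h-\widehat W_h\le\kappa V_{\max}$. By induction, the output is exactly $\pi$. ∎

## Appendix C: Proofs for Section 6

We hide the end of a path in a Lipschitz map, and then encode the map in a game.

Let $\mathcal V=\{0,\dots,N-1\}\times\{1,2,3,4\}$ and $o=(0,1)$. Given a permutation $\psi$ of $\{0,\dots,N-1\}$, define
$$\mathrm{pred}(j,l)=(j,l-1)\ \text{ for } l\ge2,\qquad \mathrm{pred}(j,1)=(\psi(j),4)\ \text{ for } j\ge1.$$
The edges $\mathrm{pred}(w)\to w$ form a path from $o$ to the *sink* $v=(\psi(0),4)$, together with cycles of length at least 4. Let $\mathcal X=\{x\in\mathbb R_+^{\mathcal V}:\|x\|_1\le1\}$, with unit vectors $e_w$ and $e_\perp=0$.

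**Lemma 9.** For each $\psi$ there is a map $f:\mathcal X\to\mathcal X$ such that:

(i) $\|f(x)-f(x')\|_1\le320\|x-x'\|_\infty$;

(ii) if $\|f(x)-x\|_\infty\le1/200$, then $x$ has its unique largest coordinate at $v$;

(iii) $f(x)_w$ depends on $\psi$ only through the values of $\mathrm{pred}$ on $\mathrm{supp}(x)\cup\{w\}$.

**Proof.** *Construction.* Let $\Gamma$ be the union of the segments $[e_{\mathrm{pred}(w)},e_w]$, each given length 1. For $g\in\Gamma$ and $t\in[-1,1]$, let $g\oplus t$ be the point reached by moving a signed distance $t$ along the edges. Backward motion stops at $e_o$. Forward motion past $e_v$ continues along the extra segment $[e_v,0]$.

If $g,g'\in\Gamma$ are at distance $d\in[0,\infty]$ along $\Gamma$, then
$$\min(d,2)\le\|g-g'\|_1\le2d.\tag{5}$$
For the lower bound there are three cases. Disjoint supports give norm 2. Points on a common edge give norm $2d$. Points on adjacent edges, at distances $t,t'$ from the shared vertex, give norm at least $t+t'\ge d$.

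A common shift does not increase distance along the edges. With (5), this gives
$$\|g\oplus t-g'\oplus t'\|_1\le2\|g-g'\|_1+2|t-t'|.\tag{6}$$

Let $\mathcal Y=\{\rho g:\rho\in[0,1],\,g\in\Gamma\}$. Write $\tau=1-g_o$, which is the distance from $g$ to $g\oplus(-1)$. Define $F:\mathcal Y\to\mathcal Y$ by
$$F(\rho g)=\begin{cases}(1-4\rho\tau)\,e_o,&0\le\rho\le\frac14,\\ \big(1-(2-4\rho)\tau\big)\,\big(g\oplus(-1)\big),&\frac14\le\rho\le\frac12,\\ g\oplus\min(8\rho-5,\,1),&\frac12\le\rho\le1.\end{cases}$$
The pieces agree at $\rho=1/4$ because $\tau<1$ implies $g\oplus(-1)=e_o$. They also agree at $\rho=1/2$.

For $x\in\mathcal X$, let $\theta(x)$ be the maximum of $\min(x_u,x_w)$ over distinct non-adjacent vertices $u,w$. Put $y(x)=(x-\theta(x))_+$, coordinatewise. Any two vertices in the support of $y(x)$ are adjacent, and the graph has no triangles, so $y(x)\in\mathcal Y$. Moreover, $y$ is the identity on $\mathcal Y$. Set $f=F\circ y$.

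*Proof of (i).* By (6), $F$ is 16-Lipschitz in $\rho$ and $12\rho$-Lipschitz in $g$. For $y=\rho g$ and $y'=\rho'g'$,
$$|\rho-\rho'|\le\|y-y'\|_1,\qquad \rho\|g-g'\|_1\le2\|y-y'\|_1.$$
So $F$ is 40-Lipschitz in $\ell_1$. Since $\theta$ is 1-Lipschitz in $\ell_\infty$ and $y(x)$ has at most two nonzero coordinates, $\|y(x)-y(x')\|_1\le8\|x-x'\|_\infty$.

*Proof of (ii).* Write $y(x)=\rho g$ and $D=\|F(\rho g)-\rho g\|_1$. Since $f(x)\in\mathcal Y$,
$$D=\|y(f(x))-y(x)\|_1\le1/25.$$
We rule out three cases.

- Suppose $\rho\le1/4$. The mass of $\rho g$ outside $o$ is $\rho\tau\le D$. Comparing norms gives $D\ge1-4D-1/4$, so $D\ge3/20$.
- Suppose $1/4\le\rho\le1/2$, and let $s=\|F(\rho g)\|_1\ge1-\tau$. Since $|s-\rho|\le D$, we have $\tau\ge1/2-D$. By (5), $\rho\tau\le\rho\|g-g\oplus(-1)\|_1\le2D$. Hence $D\ge1/18$.
- Suppose $\rho\ge1/2$ and $F(\rho g)\in\Gamma$. Then $1-\rho\le D$, so the shift equals 1. By (5), $1\le\|g-g\oplus1\|_1\le2D$.

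Thus $\rho\ge1/2$ and $f(x)$ lies on the extra segment. That is, $f(x)=se_v$ with $s\ge1/2-1/25$, which proves (ii).

*Proof of (iii).* The point $y(x)$, and the orientation of its supporting edge, are determined by $\mathrm{pred}$ on $\mathrm{supp}(x)$. A shift by at most 1 places mass only on $\mathrm{supp}(g)$, on predecessors of its vertices, and on vertices whose predecessor lies in it. The mass at $w$ is determined by $g$, the shift, and the position of $w$ relative to $\mathrm{supp}(g)$. This position can be read from $\mathrm{pred}$ on $\mathrm{supp}(g)\cup\{w\}$. Mass moving past the sink is discarded, so we never need to know whether a vertex has a successor. ∎

**Proof of Theorem 8.** For each task we construct games $M_\psi$, with deterministic rewards and common transitions, that have two properties:

- **Decoding.** A fixed function of any $\varepsilon_0$-equilibrium of $M_\psi$ returns $\psi(0)$.
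- **Locality.** For each $(s,\mathbf a)$ there is a fixed set of at most $R$ indices in $\{1,\dots,N-1\}$ such that the rewards at $(s,\mathbf a)$ depend on $\psi$ only at these indices. Here $R$ is an absolute constant.

*Task (a).* Each player chooses from $\mathcal V\cup\{\perp\}$. Put $G(x)=f(x)-x$ and $X_{-i}=\frac1m\sum_{j\ne i}e_{a_j}$, and let
$$r_i(\mathbf a)=\tfrac12\big(1+\langle e_{a_i},G(X_{-i})\rangle\big).$$
Locality holds with $R=m$ by Lemma 9(iii).

Given a product policy, let $x=\frac1m\sum_j\mathbb E e_{a_j}$. Independence gives $\mathbb E\|X_{-i}-x\|_2\le2/\sqrt m$. The map $G$ is 321-Lipschitz in $\ell_\infty$. So at an $\varepsilon_0$-NE, for every player $i$ and action $b$,
$$\langle e_b-\mathbb Ee_{a_i},\,G(x)\rangle\le2\varepsilon_0+1284/\sqrt m.$$
Average over $i$ uniformly, and over $b$ with weights $f(x)$, placing the remaining weight on $\perp$. This yields
$$\|G(x)\|_2^2\le2\varepsilon_0+1284/\sqrt m.$$
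For a large constant $m=m_0$ and a small constant $\varepsilon_0$, the right side is at most $200^{-2}$. Lemma 9(ii) gives decoding.

*Task (b).* The players choose $x$ and $z$ among the averages of $k$ vectors from $\{e_w:w\in\mathcal V\cup\{\perp\}\}$. There are at most $(4N+1)^k$ actions. Set
$$r_1=\tfrac13\big(1+2\langle x,z\rangle-\|x\|_2^2\big),\qquad r_2=\tfrac13\big(1+2\langle z,f(x)\rangle-\|z\|_2^2\big).$$
Locality holds with $R=2k$.

Sampling $k$ vertices independently shows that every point of $\mathcal X$ has an action within squared Euclidean distance $1/k$. Let independent $X,Z$ form an $\varepsilon_0$-NE. Put $\bar z=\mathbb EZ$ and $\nu^2=3\varepsilon_0+1/k$. Completing the square in each player's payoff gives
$$\mathbb E\|X-\bar z\|_2^2\le\nu^2,\qquad\mathbb E\|Z-\mathbb Ef(X)\|_2^2\le\nu^2.$$
Therefore
$$\|f(\bar z)-\bar z\|_\infty\le\mathbb E\|f(\bar z)-f(X)\|_\infty+\|\mathbb Ef(X)-\bar z\|_2\le321\nu.$$
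For a large constant $k$ and small $\varepsilon_0$, Lemma 9(ii) again gives decoding.

*Task (c).* At $s_0$, player 1 chooses $u\in\{0,\dots,N-1\}$ and play moves to a new state labeled $u$. There player 2 chooses $j\in\{1,\dots,N-1\}$, and the rewards are $r_2=\mathbf 1[\psi(j)=u]$ and $r_1=1-r_2$. Play then enters an absorbing state. All other rewards are zero. Locality holds with $R=1$.

Consider a policy or mixture under which $u\ne\psi(0)$ has probability $t$. Its two values sum to $\gamma$. Player 1 can obtain $\gamma$ by choosing $\psi(0)$. Player 2 can obtain $\gamma t$ by answering $\psi^{-1}(u)$ whenever $u\ne\psi(0)$. The gap is thus at least $\gamma t/2=t/4$. For $\varepsilon_0<1/8$, the most likely first action of an $\varepsilon_0$-CCE is $\psi(0)$, which gives decoding.

*Two indistinguishable games.* Draw $\psi$ uniformly, and independently draw $J$ uniformly from $\{1,\dots,N-1\}$. Let $\psi'$ be $\psi$ with its values at $0$ and $J$ exchanged. Set $M=M_\psi$ and $M'=M_{\psi'}$. Since $\psi(0)\ne\psi'(0)$, the two games have no common $\varepsilon_0$-equilibrium.

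Let $\mathcal E$ be the set of pairs $(s,\mathbf a)$ whose index set contains $J$. The games agree outside $\mathcal E$. The target $d_M$ is a function of $\psi$ and the seed, so it is independent of $J$. Hence
$$\mathbb E\,d_M(\mathcal E)\le R/(N-1).$$
The permutation $\psi'$ is also independent of $J$, so the same bound holds for $d_{M'}$. We can therefore fix $(\psi,J)$ such that $d_D(\mathcal E)$, averaged over the seed, is at most $R/(N-1)$.

If $n\le(N-1)/(3R)$, the datasets in the two games can be coupled to coincide with probability at least $2/3$. On that event the learner has the same output in both games, and this output is wrong in at least one. The two failure probabilities sum to at least $2/3$. Taking $c$ small enough completes the proof. ∎

## References

- Ambainis (2002). Quantum lower bounds by quantum arguments. *JCSS*.
- Babichenko (2016). Query complexity of approximate Nash equilibria. *JACM*.
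- Cesa-Bianchi and Lugosi (2006). *Prediction, Learning, and Games*.
- Chen and Zhang (2026). Pessimism-free offline learning in general-sum games via KL regularization. arXiv:2605.00264.
- Cui and Du (2022a). When is offline two-player zero-sum Markov game solvable? arXiv:2201.03522.
- Cui and Du (2022b). Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. arXiv:2206.00159.
- Fortnow, Impagliazzo, Kabanets and Umans (2008). On the complexity of succinct zero-sum games. *Computational Complexity*.
- Freund and Schapire (1999). Adaptive game playing using multiplicative weights. *Games and Economic Behavior*.
- Hart and Schmeidler (1989). Existence of correlated equilibria. *Mathematics of Operations Research*.
- Hirsch, Papadimitriou and Vavasis (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*.
- Impagliazzo, Lei, Pitassi and Sorrell (2022). Reproducibility in learning. *STOC*.
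- Jin, Yang and Wang (2021). Is pessimism provably efficient for offline RL? *ICML*.
- Kirkpatrick, Simon and Zilles (2019). Optimal collusion-free teaching. *ALT*.
- Lin and Sternfeld (1985). Convex sets with the Lipschitz fixed point property are compact. *Proceedings of the AMS*.
- Lipton, Markakis and Mehta (2003). Playing large games using simple strategies. *EC*.
- Liu, Chen, Wang and Simchi-Levi (2026). Pessimistic minimax learning for public-private information games under unilateral coverage. arXiv:2610.04997.
- McKelvey and Palfrey (1995). Quantal response equilibria for normal form games. *Games and Economic Behavior*.
- Nika, Mandal, Kamalaruban, Singla and Radanović (2026). Corruption-robust offline multi-agent reinforcement learning from human feedback. arXiv:2603.28281.
- Uehara and Sun (2022). Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*.
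- Xie, Cheng, Jiang, Mineiro and Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
- Yan, Li, Chen and Fan (2022). Model-based reinforcement learning for offline zero-sum Markov games. arXiv:2206.04044.
- Zhan et al. (2024). Exploiting structure in offline multi-agent RL: the benefits of low interaction rank. arXiv:2410.01101.
- Zhang, Bai and Jiang (2023). Offline learning in Markov games with general function approximation. arXiv:2302.02571.
- Zhang, Chen and Jiang (2026). Beyond pessimism: offline learning in KL-regularized games. arXiv:2604.06738.
- Zhong et al. (2022). Pessimistic minimax value iteration: provably efficient equilibrium learning from offline datasets. arXiv:2202.07511.
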